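# The Price of Guaranteed Compression in Approximate Lifted Model Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

The ε-Advanced Colour Passing (ε-ACP) algorithm groups similar factors of a factor graph with $m$ factors and keeps the Chan–Darwiche distance below $2m\lambda$, where $\lambda=\ln(1+\varepsilon)$. It does not guarantee any compression. We determine what such a guarantee costs. Suppose that the input admits $k\ge2$ groups of ε-equivalent factors that are stable under colour passing. We prove that, unless NP = RP, no polynomial-time algorithm can be sure to group *even two* random variables at distance below $2km\lambda/(5q)$. This holds even if the algorithm may choose any new graph of arity at most $q\ge2$ on the same variables, with any positive potentials. Conversely, a randomised polynomial-time algorithm finds at most $k$ groups at distance at most $km\lambda$. For the worst-case error of a query on one variable given all others, the two bounds coincide. We also show that the minimal distance attainable with five groups is NP-hard to approximate within $m^{1-\gamma}$, for every fixed $\gamma>0$, in Boolean pairwise models without parallel factors. For these models, a ratio of $O(m)$ is achievable.

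## 1 Introduction

A parametric factor graph stores one potential table for a whole group of factors, which lets lifted inference share computations within the group. Learned potentials rarely coincide, so groups have to be formed from factors that are merely similar. A construction algorithm should then keep both the error and the number of groups small. These goals conflict because groups must respect the graph structure: one misplaced factor can force all others apart. We determine how much error an efficient algorithm has to accept in order to be sure of compressing at all.

Parametric factor graphs go back to Poole [2003]. They are constructed by colour passing [Kersting et al., 2009], in its current form by the Advanced Colour Passing (ACP) algorithm [Luttermann et al., 2024]. Luttermann et al. [2025] introduce ε-ACP, which keeps the factors of a group pairwise ε-equivalent to prevent errors from cascading, and prove a sharp bound on its error. Later work treats hierarchies of models [Speller et al., 2025] and approximately commutative factors [Luttermann et al., 2026]. Sen et al. [2009] show that binning similar factors is equivalent to the dominating set problem. Closest to our question, Kiefer and Tang [2021] prove it NP-complete to decide whether a slightly perturbed Markov chain has a bisimulation quotient of a given size. Their algorithms bound the perturbation but not the size. Kayali and Suciu [2022] prove that optimal quasi-stable colourings are NP-hard to find, and Kratochvíl et al. [1997] prove hardness for graph covers, which are stable colourings with a prescribed quotient. These results concern exact optimisation or decision, and they leave open whether a modest relaxation of the error or the size makes the problem easy. Without a graph it does: clustering by diameter has a 2-approximation [Gonzalez, 1985].

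In this paper, we show that with a graph the error must grow linearly in the number $k$ of groups, however much the size is relaxed. The lower bound concerns the encoded distribution and applies to every lifted model of bounded arity on the same variables with positive potentials. It assumes NP ≠ RP and uses Boolean inputs with ternary factors and degree $O(k)$. In particular, no efficient algorithm that keeps the arity can combine the error bound of ε-ACP with a guarantee of compression once $k\ge15$. We match the lower bound with an algorithm that lets errors cascade and then cuts long cascades at random. Finally, we determine the approximability of the minimal error, up to a factor $m^{\gamma}$, for Boolean pairwise models without parallel factors and fixed $k\ge5$.

Section 2 fixes the notation, and Section 3 presents the algorithm. Section 4 proves the lower bound, and Section 5 treats the minimal error. Proofs that are only sketched appear in full in Appendix A.

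## 2 Background

A *factor graph* (FG) $M$ consists of a set $\boldsymbol R$ of random variables (randvars) with finite ranges and of $m$ factors. Each factor maps the values of a list of distinct randvars to positive potentials. The product of all factors is $\psi$, and $P_M$ is proportional to $\psi$. Inputs are given by explicit rational tables. The *degree* of a randvar is the number of factors containing it, and $d$ denotes the maximum degree. Boolean randvars take the values $\pm1$.

**Definition 1 (Lifted Model).** A *colouring* partitions the randvars and the factors into groups. It is *stable* if the following conditions hold.

- (S1) Factors in one group have the same arity and, for each $i$, their $i$-th arguments lie in one group.
- (S2) Randvars in one group have the same range and, for each factor group $G$ and position $i$, are the $i$-th argument of equally many factors in $G$.

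A *lifted model* is an FG with a stable colouring in which the factors of each group have identical tables. It is *compressed* if some group contains two randvars.

Given a partition of the factors, colour passing computes in polynomial time the coarsest stable colouring whose factor groups refine that partition. Every other such colouring refines its output [Berkholz et al., 2017]. Like Luttermann et al. [2025], we keep the order of arguments fixed. We do not consider evidence. Our lower bounds also cover outputs that permute arguments or exploit commutative factors as ACP does (see the proof of Lemma 7).

The *distance* between two factors is the largest value of $|\ln\phi(\boldsymbol r)-\ln\phi'(\boldsymbol r)|$ over all rows $\boldsymbol r$. It is infinite if their tables have different shapes. Throughout, $\varepsilon>0$ is rational and $\lambda=\ln(1+\varepsilon)$. Two factors are *ε-equivalent* exactly if their distance is at most $\lambda$ [cf. Luttermann et al., 2025, Lemma 6].

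**Definition 2 (Liftability).** The *width* of a colouring is the largest distance between two factors in one group. An FG is *$(k,\varepsilon)$-liftable* if it has a stable colouring with at most $k$ factor groups and width at most $\lambda$.

**Definition 3 (Error Measures).** Let $M$ and $M'$ have the same randvars, and let $g=\ln\psi'-\ln\psi$. The distance of Chan and Darwiche [2005] is
$$D(M,M')=\max g-\min g .$$
The *local error* $\delta(M,M')$ is the largest value of $|g(\boldsymbol r)-g(\boldsymbol r')|$ over assignments that differ in one randvar.

Clearly $\delta\le D$. For Boolean randvars, $\delta$ is the largest change in the log-odds of a query on one randvar given all others. The output of ε-ACP satisfies $D<2m\lambda$ [Luttermann et al., 2025, Thm. 7]. Its size, however, can be far from optimal.

**Example 1.** Let $m\ge6$ be even, and arrange Boolean factors $\phi_i(R_i,R_{i+1})$ in a cycle, with $\ln\phi_i(x,y)=\lambda(xy+\ell_ix)$. Let $\ell_1=2$ and $\ell_2=3$. For $i\ge3$, let $\ell_i=1$ if $i$ is odd and $\ell_i=4$ if $i$ is even. Grouping by parity shows that the FG is $(2,\varepsilon)$-liftable.

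Processing the factors in order, ε-ACP forms the group $\{\phi_1,\phi_2\}$, which no other factor can join. This singles out $R_2$, the only randvar with both factors in that group. In a stable colouring, $R_i$ and $R_j$ can share a group only if $R_{i+1}$ and $R_{j+1}$ do. Colour passing therefore separates all randvars.

## 3 Constructing Lifted Models with Guaranteed Compression

We first turn a stable colouring into a lifted model, using the classical midrange in place of the arithmetic mean.

**Lemma 1.** *A stable colouring of $M$ of width $\omega$ yields a lifted model $M'$ with the same groups, $D(M,M')\le m\omega$, and $\delta(M,M')\le d\omega$.*

*Proof.* In each group and row, replace the potentials by the geometric mean of the largest and the smallest. Each log-potential moves by at most $\omega/2$, so each factor's contribution to $g$ varies by at most $\omega$. There are $m$ factors, and at most $d$ of them contain a given randvar. ∎

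To *link* a set of factors means to split it into the connected components of the ε-equivalence relation. Linking permits the cascades that ε-ACP forbids, but it never separates two ε-equivalent factors. A set of factors is *wide* if two of its members have distance greater than $k\lambda$.

**Algorithm 1 (Link and Cut).** The input is an FG $M$, $\varepsilon$, and $k\le m$.

*Phase I: Link.*

1. Link the set of all factors, and call the resulting sets *parts*. Set $s\gets0$.

*Phase II: Cut.* While some part $G$ is wide, repeat the following steps.

2. Choose a row $\boldsymbol r$ in which the *values* $\ln\phi(\boldsymbol r)/\lambda$, $\phi\in G$, have minimum $a$ and maximum $b$ with $b-a>k$.
3. If $s=0$, choose $\theta$ uniformly among the midpoints of consecutive distinct values, and set $s\gets1$.
4. Otherwise, draw $\eta>s/4$ with density $s/(4\eta^2)$, and abort if $\eta>(b-a)/2$. Let $\theta$ be $a+\eta$ or $b-\eta$, each with probability $1/2$. Set $s\gets s+\lceil\eta/2\rceil$.
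5. Split $G$ at the threshold $\theta$, and link both sides.

*Phase III: Pass colours.*

6. Run colour passing with one colour per part, and abort if more than $k$ factor groups result. Apply Lemma 1.

**Theorem 2.** *Let $M$ be $(k,\varepsilon)$-liftable, with arbitrary arities and ranges and with $k$ part of the input.*

1. *Without Phase II, Algorithm 1 deterministically finds a stable colouring with at most $k$ factor groups and width at most $(2k-1)\lambda$.*
2. *With probability at least $1/2$, polynomially many runs of Algorithm 1 find a stable colouring with at most $k$ factor groups and width at most $k\lambda$. The resulting lifted model satisfies $D\le km\lambda$ and $\delta\le kd\lambda$.*

*Proof Sketch.* As long as no group of the promised colouring is split, colour passing returns at most $k$ groups. Part 1 then follows from the standard chain argument for single linkage [Dasgupta and Long, 2005; Arutyunova et al., 2021]. For Part 2, the counter $s$ bounds from below both the number of groups already cut off and the measure of the harmless thresholds. Cuts far from $a$ and $b$ are drawn less often but raise $s$ further, and the two effects balance. ∎

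## 4 Bounding the Error from Below

Our main result shows that the factor $k$ in Theorem 2 is necessary for any compression at all.

**Theorem 3.** *Fix $k\ge2$, $q\ge2$, and $\varepsilon>0$. Consider $(k,\varepsilon)$-liftable Boolean FGs $M$ with $m$ ternary factors and maximum degree $d=12k-3$. Unless NP = RP, no randomised polynomial-time algorithm outputs, for every such $M$ and with probability at least $1/2$, a compressed lifted model $M'$ on the same randvars such that*

- *(a) $\delta(M,M')<kd\lambda$, or*
- *(b) $M'$ has arity at most $q$ and $D(M,M')<2km\lambda/(5q)$.*

*For deterministic algorithms, P ≠ NP suffices.*

The graph and the positive potentials of $M'$ are arbitrary, and in (a) so is its arity. By Theorem 2, the bound in (a) is exact, and the bound in (b) is tight up to a factor $O(q)$.

### 4.1 The Construction

An instance of *restricted exact cover* has $n$ elements and $n$ distinct three-element sets, with every element in exactly three sets. It is NP-complete to decide whether some subfamily covers every element exactly once [Gonzalez, 1985].¹

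For $p\ge6$ divisible by 3, let $T_p$ be the instance with the sets $\{i,i+1,i+2\}$, $i\in\mathbb Z_p$. The sets with $3\mid i$ form its *standard cover*. Instances with $3\nmid n$ are unsolvable. After adding a disjoint copy of $T_6$ or $T_9$, we may therefore assume that $n\ge9$ is an odd multiple of 3.

**Nodes.** Let $I_1,\dots,I_{k-1}$ be copies of the given instance, and let $I_k=T_n$. Number the elements of each by $\mathbb Z_n$. Put $L=(4k-1)n$, which is odd. The set $W$ of *nodes* consists of the sets of all $I_t$ and of *anchors* $a_z$, $z\in\mathbb Z_{kL}$. The *type* $t(z)\in\{1,\dots,k\}$ of $a_z$ is congruent to $z$ modulo $k$. Types are read cyclically, so type $k+1$ is type 1.

**Blocks.** For $0\le z<kL$, define two subsets of $W$.

- The *window* is $B_z=\{a_z,\dots,a_{z+4k-1}\}$.
- The *test* $C_z$ arises from $B_z$ by replacing $a_z,a_{z+1},a_{z+k+1}$ with the three sets of $I_{t(z)}$ that contain the element $\lfloor z/k\rfloor\bmod n$.

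List every window twice and every test once. This gives $N=3kL$ *blocks* of size $4k$, which we index by $\mathbb Z_N$. An anchor lies in $8k+(4k-3)$ blocks, and a set lies in $3L/n$ blocks. Both numbers equal $d=12k-3$.

**Levels.** Each node $w$ has a level $\ell(w)\in\{0,\dots,k\}$.

- An anchor of type $t$ has level $t-1$ if $t\le k/2$, and level $t$ otherwise.
- For $t<k$, all sets of $I_t$ have level $t$.
- A set of $I_k$ has level $k$ if it belongs to the standard cover, and level 0 otherwise.

Every block contains at least three nodes of level 0. Indeed, a window contains four anchors of type 1. A test removes one of them if $t(z)=1$, replaces two of them by sets of level 0 if $t(z)=k$, and otherwise keeps all four.

**Factors.** The Boolean randvars are the nodes and further randvars $U_j,V_j$ for $j\in\mathbb Z_N$. Define permutations of $\mathbb Z_N$ by
$$\sigma(j)=j+1,\qquad \tau=\sigma^3\circ(0\;1).$$
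The indices $j$, $\sigma(j)$, and $\tau(j)$ are always distinct. In block $j$, choose three nodes of level 0. Put $\rho(j,w)=\sigma(j)$ for two of them and $\rho(j,w)=\tau(j)$ for the third. Put $\rho(j,w)=j$ for the other $4k-3$ nodes of the block.

For every node $w$ in block $j$, the FG $M$ has a factor $\phi_{j,w}(U_j,V_{\rho(j,w)},w)$ with
$$\ln\phi_{j,w}(u,v,x)=\lambda\big(Kuv+Kux+\ell(w)\,x\big),\qquad K=km|\boldsymbol R| .\tag{1}$$
There are $m=4kN=12k^2L$ factors. The randvars $U_j$ and $V_j$ have degree $4k$, and the nodes have degree $d$. All potentials are integer powers of $1+\varepsilon$ and have polynomial bit length. The distance between two factors is $\lambda$ times the difference of their levels.

¹ The usual reduction yields distinct sets. Start from exact cover with at most three occurrences per element [Garey and Johnson, 1979, SP2] and delete duplicate sets. Repeatedly take three missing occurrences $e_1,e_2,e_3$, and add new elements $y_1,y_2,y_3$ with the sets $\{y_1,y_2,y_3\}$ and $\{e_i,y_i,y_{i+1}\}$, indices modulo 3. Of these four sets, an exact cover must use the first and no other.

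### 4.2 From Lifted Models to Exact Covers

**Lemma 4.** *If the given instance has an exact cover, then $M$ is $(k,\varepsilon)$-liftable.*

*Proof.* Fix an exact cover of each $I_t$, using the standard cover for $I_k$. Let $W_t$ consist of the anchors of type $t$, the sets in the cover of $I_t$, and the sets outside the cover of $I_{t-1}$, where $I_0=I_k$. All levels in $W_t$ lie in $\{t-1,t\}$.

Every window contains four nodes of each $W_t$. So does every test, because it exchanges one node of $W_{t(z)}$ and two nodes of $W_{t(z)+1}$ for nodes of the same sets.

Take the randvar groups $\{U_j\}_j$, $\{V_j\}_j$, $W_1,\dots,W_k$ and the factor groups $G_t=\{\phi_{j,w}:w\in W_t\}$. The width is at most $\lambda$, and (S1) holds. Each node of $W_t$ occurs $d$ times in $G_t$, and each $U_j$ occurs four times in every $G_t$. All nodes of level 0 lie in $W_1$. Hence each $V_j$ occurs $1+2+1$ times in $G_1$ and four times in every other $G_t$. This proves (S2). ∎

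Call $Y\subseteq W$ *balanced* if it meets all blocks in the same number of nodes.

**Lemma 5.** *If $Y$ is balanced and $\emptyset\ne Y\ne W$, then for some $t<k$, either $I_t\cap Y$ or $I_t\setminus Y$ is an exact cover.*

*Proof.* Comparing $B_z$ with $B_{z+1}$ shows that $a_z\in Y$ if and only if $a_{z+4k}\in Y$. Since $\gcd(4k,kL)=k$, the indicator of $Y$ takes a single value $y_t$ on the anchors of type $t$. Comparing windows with tests shows that every element of $I_t$ lies in exactly $y_t+2y_{t+1}$ sets of $I_t\cap Y$.

If all $y_t$ were equal, $Y$ would be $\emptyset$ or $W$. Thus $y_t\ne y_{t+1}$ for some $t<k$. Then $Y$ contains exactly one of the three sets at every element of $I_t$, or exactly two at every element. ∎

The quadratic terms in Eq. (1) define a symmetric weight matrix $A$ on the randvars. Its nonzero entries are $A(U_j,w)=1$ for $w$ in block $j$, and
$$A(U_j,V_j)=4k-3,\qquad A(U_j,V_{\sigma(j)})=2,\qquad A(U_j,V_{\tau(j)})=1 .$$
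Write $A(R,C)=\sum_{R'\in C}A(R,R')$. A partition of the randvars is *equitable* if, for every group $C$, the number $A(R,C)$ depends only on the group of $R$.

**Lemma 6.** *If an equitable partition has a group with two members, then the $U_j$ form one group, and $W$ is a union of balanced groups.*

*Proof Sketch.* The weights force the partition of the $U_j$ to be invariant under $\sigma$ and $\tau$, which generate the symmetric group. Separating any two of the $U_j$ therefore separates all randvars. ∎

**Lemma 7.** *Let $M'$ be a compressed lifted model on the randvars of $M$ that satisfies (a) or (b) of Theorem 3. Then one of its groups is a balanced proper subset of $W$.*

*Proof Sketch.* Because $K$ is large, the groups of any model close to $M$ are equitable, whatever its graph. By Lemma 6, it remains to exclude that $W$ is a single group. In that case, all nodes have the same linear coefficient in $\ln\psi'$, whereas their coefficients in $\ln\psi$ are spread over an interval of length $kd\lambda$. ∎

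*Proof of Theorem 3.* Given an instance of restricted exact cover, construct $M$ and run the algorithm up to its time bound. For every group $Y$ of the output and every $t<k$, test whether $I_t\cap Y$ or $I_t\setminus Y$ is an exact cover. An unsolvable instance is never accepted. A solvable instance is accepted with probability at least $1/2$ by Lemmas 4, 7, and 5. ∎

**Corollary 8.** *Unless P = NP, no polynomial-time algorithm achieves either of the following on all $(k,\varepsilon)$-liftable Boolean FGs of arity 3:*

1. *for $k\ge2$, a stable colouring with fewer than $m$ factor groups and width below $k\lambda$;*
2. *for $k\ge15$, a compressed lifted model of arity at most 3 on the same randvars with $D<2m\lambda$.*

*Proof.* The factors of $M$ have distinct argument lists, so grouping two factors groups two randvars. Part 1 thus follows from Lemma 1 and Theorem 3(a). Part 2 follows from Theorem 3(b) with $q=3$. ∎

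Part 1 applies to every method that keeps groups pairwise ε-equivalent. For methods such as rounding, which treat identical tables alike, no complexity assumption is needed.

**Corollary 9.** *Let $M$ be built from the solvable instance $T_9$. Colour its factors with at least two colours such that identical tables receive the same colour. Then colour passing separates all randvars. With a single colour, its output has width $k\lambda$.*

*Proof Sketch.* Otherwise, the nodes of one colour would form a balanced union of levels, which Lemma 5 excludes. ∎

## 5 Approximating the Minimal Error

So far, we have compared the error with a promise on the individual factors. We now compare it with the best possible error. Call a Boolean FG *simple* if its factors have arity at most two and no two factors have the same set of arguments. Let $\mathrm{OPT}_k(M)$ be the minimum of $D(M,M')$ over all lifted models $M'$ that have the graph of $M$ and at most $k$ factor groups. We assume that such a model exists.

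**Theorem 10.** *The following statements hold for simple FGs.*

1. *A deterministic polynomial-time algorithm finds a lifted model with at most $k$ factor groups and $D\le6km\cdot\mathrm{OPT}_k(M)$.*
2. *Fix $k\ge5$, $q\ge2$, and $0<\gamma<1$. Unless P = NP, no polynomial-time algorithm always finds a compressed lifted model of arity at most $q$ on the same randvars with $D\le m^{1-\gamma}\cdot\mathrm{OPT}_k(M)$.*

*Proof Sketch.* For Part 1, we normalise the tables so that a small distance between distributions implies a small width. For Part 2, we pad the construction so that only a tiny fraction of the factors has to be changed. Failing to solve the instance still causes an error proportional to $m$. ∎

## 6 Conclusion

The error bound of ε-ACP cannot be complemented by an efficient guarantee of compression unless P = NP. For inputs that admit $k$ groups and outputs of bounded arity, the best bound compatible with such a guarantee is $\Theta(km\ln(1+\varepsilon))$, assuming NP ≠ RP. It is attained by allowing errors to cascade.

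Our results concern stable colourings under worst-case perturbations, and they make no claim about the run time of subsequent inference. The large constant $K$ serves only to cover outputs with a different graph; for outputs that keep the graph, $K=1$ suffices. It remains open whether moderate potentials suffice in general, and what happens under random estimation noise.

## A Missing Proofs

### Proof of Theorem 2

Fix a stable colouring with at most $k$ factor groups and width at most $\lambda$, and call its factor groups *hidden*. A set of factors is *closed* if it is a union of hidden groups. If all parts are closed, the hidden colouring refines the output of colour passing, so Phase III does not abort. Colour passing only splits parts and therefore never increases the width.

*Part 1.* Hidden groups are cliques of the ε-equivalence relation, so linking a closed set produces closed sets. A shortest path contains at most two factors of each clique. A connected closed set with $j$ hidden groups thus has diameter at most $(2j-1)\lambda$. This proves Part 1.

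*Part 2.* Call a state of Phase II *good* if all parts are closed and every wide part contains at most $k-s$ hidden groups. The initial state is good. By the diameter bound, a wide closed part contains more than $k/2$ hidden groups. A good state therefore has at most one wide part $G$.

Consider a good state with a wide part $G$ that contains $j\le k-s$ hidden groups. In the chosen row, each hidden group spans an interval of length at most 1. Let $\Gamma$ be the set of points of $[a,b]$ outside these intervals. Its measure satisfies
$$|\Gamma|\ge b-a-j>k-j\ge s .\tag{2}$$
Splitting at any $\theta\in\Gamma$ keeps all parts closed.

If $s=0$, then $\Gamma$ is nonempty and hence contains a whole open gap between consecutive values. Step 3 chooses this gap with probability at least $1/m$. Each side then contains a hidden group, so the new state, with $s=1$, is good.

Now let $s\ge1$, $\theta\in\Gamma$, and $\eta=\min(\theta-a,b-\theta)$. Since $G$ is connected, consecutive values differ by at most 1. Extend the interval of each hidden group to the left of $\theta$ by 1 to the right. The extended intervals have length at most 2 and cover $[a,\theta]$. Hence at least $\lceil\eta/2\rceil$ hidden groups lie to the left of $\theta$. By symmetry, the same holds on the right. Splitting at $\theta$ thus gives a good state with counter $s'=s+\lceil\eta/2\rceil\le k$.

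We claim that, from a good state with $1\le s\le k$, Phase II ends with closed parts with probability at least $(s/k)^{16}$. We use downward induction on $s$. The claim is trivial if no part is wide, which includes the case $s=k$.

Otherwise, by Eq. (2), the points of $\Gamma$ with $\eta>s/4$ have measure greater than $s/2$. At such a point, $\theta$ has density $s/(8\eta^2)$. By induction and Bernoulli's inequality, the probability of success after this cut is at least
$$\Big(\frac{s'}{k}\Big)^{16}\ge\Big(\frac sk\Big)^{16}\Big(1+\frac{\eta}{2s}\Big)^{16}\ge\Big(\frac sk\Big)^{16}\Big(\frac{4\eta}{s}\Big)^{2}.$$
The product of this bound and the density is $(2/s)(s/k)^{16}$. Integrating over a set of measure $s/2$ proves the claim.

One run therefore succeeds with probability at least $1/(mk^{16})$, and $O(mk^{16})$ runs suffice. Every run that does not abort has at most $k$ factor groups and width at most $k\lambda$. Lemma 1 gives the error bounds.

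Finally, a run has at most $m$ iterations because each iteration increases the number of parts. The tests for ε-equivalence and wideness are exact comparisons of rationals. Each draw of $\eta$ has density at most 4 and is compared with only $O(m)$ numbers, since $b-a\le m$. Performing these comparisons with $O(\log m)$ bits of precision thus changes the success probability of a run by at most half of the bound above. ∎

### Proof of Lemma 6

The row sums of $A$ are $12k-3$ for nodes, $8k$ for the $U_j$, and $4k$ for the $V_j$. These numbers are distinct, so no group mixes the three kinds of randvars.

Write $i\sim j$ if $U_i$ and $U_j$ share a group, and $i\approx j$ if $V_i$ and $V_j$ do. For a group $C$ of $V$-randvars,
$$A(U_j,C)=(4k-3)\,[V_j\in C]+2\,[V_{\sigma(j)}\in C]+[V_{\tau(j)}\in C].$$
As $4k-3\ge5$, this number determines all three indicators. Hence $i\sim j$ implies $i\approx j$, $\sigma(i)\approx\sigma(j)$, and $\tau(i)\approx\tau(j)$. The same argument for $A(V_j,C)$, with $C$ a group of $U$-randvars, shows that $i\approx j$ implies $i\sim j$.

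The two relations thus coincide and are preserved by $\sigma$ and $\tau$. These permutations generate $(0\;1)$ and hence the full symmetric group. So $\sim$ is either equality or the universal relation.

Suppose that $\sim$ is equality. Then two nodes in one group lie in exactly the same blocks. This is impossible for distinct nodes:

- Different anchors lie in different collections of windows, and sets lie in no window.
- Sets from different $I_t$ lie in different tests.
- Different sets of one $I_t$ differ in some element, and every element has a test.

All groups would therefore be singletons, contrary to the assumption.

Hence the $U_j$ form one group. For every group $C\subseteq W$, the size $A(U_j,C)$ of its intersection with block $j$ is then independent of $j$. ∎

### Proof of Lemma 7

Every real function on $\{\pm1\}^{\boldsymbol R}$ is a unique multilinear polynomial. Let $h_R$ and $J_{RR'}$ be the linear and quadratic coefficients of $\ln\psi$, with $J_{RR}=0$. Define $h'$ and $J'$ likewise for $\ln\psi'$. By Eq. (1),
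$$J=\lambda KA,\qquad h_w=\lambda d\,\ell(w)\quad\text{for }w\in W .$$
A nonconstant coefficient of $g$ is an average of signed halves of differences of $g$ along one randvar. Its absolute value is therefore at most $\delta/2$. Under either (a) or (b), we have $\delta<km\lambda$.

*Step 1: In any Boolean lifted model, $h'_R$ and $\sum_{R'\in C}J'_{RR'}$ depend only on the group of $R$, for every randvar group $C$.*

Expand the logarithm of the table of a factor group $G$ as a multilinear polynomial. An occurrence of $R$ at position $i$ of a factor in $G$ contributes the linear coefficient of position $i$ to $h'_R$. To the sum, it contributes the quadratic coefficients that pair $i$ with the other positions whose arguments lie in $C$. By (S1), both contributions depend only on $G$ and $i$. The claim follows from (S2).

ACP may pool the counts in (S2) over commutative positions. Exchanging two such positions whose arguments lie in one group changes neither contribution, so the claim holds in that case too. Permuted arguments are covered because $M'$ is arbitrary.

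*Step 2: The randvar groups of $M'$ are equitable.*

Let $R_1$ and $R_2$ share a group, and let $C$ be any group. Step 1 and $|J'_{RR'}-J_{RR'}|\le\delta/2$ give
$$\lambda K\,|A(R_1,C)-A(R_2,C)|\le|\boldsymbol R|\,\delta<|\boldsymbol R|\,km\lambda=\lambda K .$$
The two integers are therefore equal. By Lemma 6, $W$ is a union of balanced groups.

*Step 3: $W$ is not a single group.*

Suppose that it is. By Step 1, $h'_w$ is constant on $W$. The anchors of types 1 and $k$ have levels 0 and $k$, so some node satisfies $|h'_w-h_w|\ge kd\lambda/2$. Hence $\delta\ge kd\lambda$, which excludes (a).

To exclude (b), pair the $L$ anchors of type $t$ with the $L$ anchors of type $t+\lceil k/2\rceil$, for each $t\le\lfloor k/2\rfloor$. The pairs are disjoint, and the levels in each pair differ by $\lceil k/2\rceil+1$. Consequently,
$$\sum_R|h'_R-h_R|\ge\lambda dL\,\lfloor k/2\rfloor\big(\lceil k/2\rceil+1\big)\ge\frac{\lambda dLk^2}{4}=\frac{(12k-3)\,m\lambda}{48}\ge\frac{km\lambda}{5}.\tag{3}$$

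Let $\boldsymbol s\in\{\pm1\}^{\boldsymbol R}$ hold the signs of the differences $h'_R-h_R$, and put
$$p(x)=g(x\boldsymbol s)-\tfrac12(\max g+\min g).$$
The polynomial $p$ has degree at most $q$. On $[-1,1]^{\boldsymbol R}$, a multilinear polynomial is an average of its values at the vertices, so $|p|\le D/2$ on $[-1,1]$.

Bernstein's inequality states that a real polynomial of degree at most $q$ satisfies $|p'(0)|\le q\max_{[-1,1]}|p|$ [Borwein and Erdélyi, 1995, Ch. 5]. Here $p'(0)$ is the left-hand side of Eq. (3). Thus $D\ge2km\lambda/(5q)$, which excludes (b). ∎

### Proof of Corollary 9

Every stable colouring of $M$ is equitable. To see this, set all levels to 0, which makes all tables identical, and apply Step 1 above.

Suppose that colour passing leaves two randvars in one group. By Lemma 6, the $U_j$ form one group. Let $Y$ be the set of nodes whose factors received some fixed initial colour. By (S2), every $U_j$ occurs in equally many factors of that colour, so $Y$ is balanced.

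If at least two colours were used, then $\emptyset\ne Y\ne W$. Since $Y$ is a union of levels, it contains all or none of the sets of each $I_t$ with $t<k$. This contradicts Lemma 5.

With a single colour, the groups $\{U_j\}_j$, $\{V_j\}_j$, $W$ and one group of all factors form a stable colouring. It contains the levels 0 and $k$, so its width is $k\lambda$. ∎

### Proof of Theorem 10

*Part 1.* Let $h$ and $J$ be the coefficients of $\ln\psi$. Bring $M$ into *normal form* by replacing the logarithm of each factor on $(R,R')$ with
$$J_{RR'}\,xx'+\frac{h_R}{\deg R}\,x+\frac{h_{R'}}{\deg R'}\,x' ,$$
and that of each unary factor on $R$ with $(h_R/\deg R)\,x$. As $M$ is simple, this preserves $P_M$. The new potentials are roots of rationals of polynomial order, so distances can be compared exactly in polynomial time.

Let $M^*$ attain $\mathrm{OPT}=\mathrm{OPT}_k(M)$. Its degrees and its linear coefficients are constant on randvar groups, by (S2) and Step 1 above. The normal form of $M^*$ therefore still has identical tables within each group.

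Corresponding coefficients of $M$ and $M^*$ differ by at most $\mathrm{OPT}/2$. Corresponding log-potentials of the two normal forms thus differ by at most $3\,\mathrm{OPT}/2$. Hence the colouring of $M^*$ has some width $\omega\le3\,\mathrm{OPT}$ in the normal form of $M$.

The number $\omega$ is zero or one of the pairwise distances between factors. For each of these candidates, link at that threshold and run colour passing. Among the outputs with at most $k$ factor groups, keep one of least width. The argument for Theorem 2(1) bounds this width by $(2k-1)\omega$, and Lemma 1 gives $D\le6km\cdot\mathrm{OPT}$.

*Part 2.* Take an instance of restricted exact cover with $n_0$ sets, where $3\mid n_0$. Add a disjoint copy of $T_p$ so that the total number $n\ge n_0^{2/\gamma}$ of sets is an odd multiple of 3, polynomial in $n_0$, and larger than a constant fixed below.

Apply the construction of Section 4.1 with its parameter $k$ set to 2, so that $d=21$, and make one change. In $I_1$, the sets of $T_p$ receive level 0 if they belong to its standard cover and level 2 otherwise. Exactly $n_0$ nodes now have level 1. Lemmas 5–7 remain valid, as their proofs use only the levels of the anchors. Let $m_0\ge n$ be the number of ternary factors.

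Rewrite this FG as a simple FG $M$ with the same distribution. It has the following factors:

- for each node $w$ in block $j$, a factor on $(U_j,w)$ with logarithm $\lambda(Kux+\ell(w)x)$;
- for each $j$, factors on $(U_j,V_j)$, $(U_j,V_{\sigma(j)})$, and $(U_j,V_{\tau(j)})$ with logarithms $5\lambda Kuv$, $2\lambda Kuv$, and $\lambda Kuv$, respectively.

Thus $M$ has $m=m_0+3N\le2m_0$ factors.

Suppose that the instance is solvable. Define $W_1$ and $W_2$ as in Lemma 4, using the standard cover on $T_p$. Group the factors on $(U_j,w)$ according to $W_1$ and $W_2$, and let each of the three matchings form one further group. This colouring is stable and has five factor groups. Assigning level 0 to all of $W_1$ and level 2 to all of $W_2$ turns it into a lifted model. Only $n_0$ nodes change their level, each by 1, so
$$\mathrm{OPT}_k(M)\le2\lambda dn_0\le42\lambda\,m_0^{\gamma/2}.$$

An algorithm as in the statement would return a compressed lifted model with $D\le84\lambda\,m_0^{1-\gamma/2}$. Choose $n$ so large that $n^{\gamma/2}>105q$. Then $D<4m_0\lambda/(5q)$, which is condition (b) for two groups. Lemmas 7 and 5 extract an exact cover from the output. As in the proof of Theorem 3, this decides restricted exact cover in polynomial time. ∎
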